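# How Much Asynchrony Does Unbalanced Training Need? A Tight Trade-off for Independent Computation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial collectives speed up training by letting the schedule react to stragglers. We determine how much time a given amount of reaction can save. We measure reaction in two ways: by the bits needed to log the schedule, and by the number of planned contributions that are late or dropped. Let $K$ be the optimal number of steps and $B$ the matching batch size. For $1\le k\le B$, a budget of $k$ bits or $k$ absences per step gives minimax expected time $K\tau(k)$, where $\tau(k)$ is the $2^{-k}$-quantile of the duration of one optimally balanced *synchronous* step. For $0\le k<1$, a truncated mean replaces the quantile. The bounds match up to universal constant factors in time and budget.

The result covers smooth convex and non-convex problems with bounded variance and unrestricted dimension. Computation times are independent of each other and of the gradient noise, and each process may have its own arbitrary time distribution. The lower bound applies to all randomized algorithms whose scheduling ignores gradient values. The matching algorithms know the time distributions and may abort computations.

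## 1 Motivation

Synchronous SGD waits for its slowest process at every step. Li, Ben-Nun, Di Girolamo, Alistarh and Hoefler [1] measured this cost in deep learning and introduced *partial collectives*, which finish without the late processes. Their eager-SGD ran faster than synchronous SGD and had higher throughput than gossip-based SGD. They suggested exploring the spectrum of quorum sizes between their collectives and a full allreduce.

This suggestion raises a basic question: how much must a schedule react to timing in order to absorb load imbalance? Majority allreduce goes without fresh contributions from about half of the processes at every step. A better communication pattern might achieve the same speed with a few absences. An occasional global rescheduling might also be enough.

Existing lower bounds do not decide this. They either fix a dependency graph and have no clock [2], or have a clock and place no budget on reaction [3, 4, 5].

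We give a tight answer when computation times are independent and scheduling ignores gradient values. For budgets from one bit per step to one bit per sample, it reads as follows, up to constants.

> With $k$ bits of reaction per step, the best possible step is as fast as a synchronous step that is lucky at level $2^{-k}$. The same holds with $k$ absences per step.

The lower bound rests on a comparison. On a hard instance, progress travels along chains of dependent computations that contain rare informative samples. Delay travels along the same chains, through slow samples. We show that a dependency structure that spreads progress quickly must also spread delay quickly. We then bound how much of that delay can be avoided with a given number of bits.

The paper contributes the following, under the assumptions of Sections 2 and 3.

- A lower bound on training time in terms of the entropy of the schedule. It allows arbitrary communication patterns and update rules, and needs no moment condition on computation times.
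- The same lower bound in terms of absences from an arbitrary planned dependency graph, even if late gradients are used afterwards.
- Partial collectives that attain both bounds up to universal constants, for budgets of up to one bit or one absence per sample.
- An explicit formula for identical processes that each compute one sample per step. If their time distribution is unbounded, constant time per step requires a constant fraction of absences, as in majority allreduce.

## 2 Load Imbalance and the Synchronous Step

There are $P$ processes. Process $i$ owns an infinite stream of *samples* $(i,1),(i,2),\dots$. A sample is the smallest unit of gradient computation, and may itself be a small minibatch.

**Assumption 1 (Durations).** Each sample $v$ of process $i$ has a duration $X_v\in(0,\infty)$ with law $F_i$, and a noise variable $\xi_v$. All these variables are independent, and the $\xi_v$ are identically distributed. Communication and other arithmetic take no time.

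Let $S_i(b)$ be the total duration of $b$ samples of process $i$. Fix a batch size $B$, specified in Section 3. An *allocation* is a vector $b=(b_1,\dots,b_P)$ of nonnegative integers with sum $B$. A synchronous step with this allocation takes time

$$M_b=\max_i S_i(b_i).$$

Throughout, the budget $k$ lies in $[0,1)\cup\{1,\dots,B\}$. We define $\tau(k)$ as the least $t>0$ for which some allocation satisfies

$$\begin{cases}\Pr[M_b\le t]\ge 2^{-k} & \text{if } k\ge1,\\[2pt] \mathbb E\min(M_b,\ t/k)\le t/2 & \text{if } k<1.\end{cases}\tag{1}$$

Here $t/0=\infty$, so $\tau(0)=2\min_b\mathbb E M_b$, which may be infinite.

The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 Distributed Training Schedules

### 3.1 Optimization Problems

**Assumption 2 (Loss and gradients).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient. Sample $v$, evaluated at $x$, returns $g(x,\xi_v)$, where $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

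We treat two problems together.

- **(Non-convex)** We know that $f(0)-\inf f\le\Delta$, and seek $x$ with $\|\nabla f(x)\|\le\epsilon$. Put $K=L\Delta/\epsilon^2$ and $\nu=\epsilon$.
- **(Convex)** The function $f$ is convex, and all queries and the output lie in the ball of radius $R$ about $0$. We seek a value within $\epsilon$ of the minimum over this ball. Put $K=\sqrt{LR^2/\epsilon}$ and $\nu=\epsilon\sqrt K/R$.

In both cases $B=\max(1,\lceil\sigma^2/\nu^2\rceil)$. We assume that $K$ exceeds a universal constant. An algorithm *solves* the problem if it succeeds with probability at least $3/4$ on every instance in every dimension.

### 3.2 Schedules

A *task* is a finite nonempty set of samples of one process, evaluated at one point. Its duration is the sum of their durations, and its result is the list of their gradients. A process runs one task at a time and may abort it. No sample is used twice.

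**Assumption 3 (Scheduling).** A scheduler starts, aborts and discards tasks, and stops at a finite time $T$. It may use a random seed, the observed timing, the laws $F_i$ and the parameters $L,\Delta,R,\sigma,\epsilon$. It does not depend on $f$, its dimension, or the gradient values. It determines the *trace*, a finite partially ordered set $(W,\prec)$ of the completed tasks that are kept, with the following properties.

- **(Program order)** The tasks of each process form a chain.
- **(Causality)** If $u\prec v$, then $u$ has finished when $v$ starts.
- **(Data flow)** The query point of $v\in W$ is a measurable function of the seed, the durations, and the results of the tasks $u\prec v$. The output is a measurable function of the seed, the durations, and all results in $W$.

### 3.3 Two Measures of Reaction

**Log size.** We define $\mathrm{Log}$ as the conditional Shannon entropy, in bits, of the trace given the seed. Up to one bit, this is the least expected length of a prefix-free log from which the schedule can be replayed.

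Synchronous SGD, local SGD, blocking gossip and overlap by a fixed number of steps all have $\mathrm{Log}=0$. Eager-SGD, asynchronous SGD and dynamic load balancing generally have $\mathrm{Log}>0$.

**Absences.** An algorithm is *planned* if it first fixes, using only the seed, a finite partially ordered set $(V,<)$ of disjoint tasks in which the tasks of each process form a chain. Its trace must satisfy $W\subseteq V$, with $u\prec v$ only if $u<v$.

A task $u\in V$ is *absent* if $u\notin W$, or if some $v\in W$ has $u<v$ but not $u\prec v$. In the second case $u$ is *late*, and other successors may still use its result. We write $\mathrm{Abs}$ for the expected number of absent tasks.

This class includes backup workers and gossip with timeouts. It also includes eager-SGD in the form where a lagging process skips the steps it has missed.

## 4 Partial Collective Operations

Let $t=\tau(k)<\infty$, and let $b$ be an allocation satisfying (1). We describe one *round*, in which all tasks use fresh samples and the same query point.

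### 4.1 Deadline Allreduce

For $k<1$, each process with $b_i>0$ runs one task of $b_i$ samples with timeout $t/k$.

For $k\ge1$, put $k_i=-\log_2\Pr[S_i(b_i)\le t]$, so that $\sum_i k_i\le k$. A process stays idle if $b_i=0$ or $k_i>2b_i$. Every other process runs

$$j_i=\max(1,\lceil k_i/2\rceil)\le b_i$$

tasks in sequence. Each has $\lfloor b_i/j_i\rfloor$ samples and timeout $2t/j_i$.

In both cases, one allreduce collects the finished tasks once every task has finished or timed out.

### 4.2 Logged Allreduce

Recording which tasks timed out can cost a logarithmic number of bits per absence. For $k\ge1$ we avoid this by also discarding some finished tasks.

The seed supplies independent, uniformly random subsets $\Gamma_1,\Gamma_2,\dots$ of the round's tasks. We run a deadline allreduce and keep only $\Gamma_J$, the first subset that contains no timed-out task. The log records $J$.

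**Lemma 1.** *A round of either collective has the following properties.*

1. **(Time)** *Its expected duration is at most $2t$.*
2. **(Yield)** *It keeps at least $B/1024$ samples with probability at least $1/1024$.*
3. **(Absences)** *The expected number of timed-out tasks is at most $k$.*
4. **(Log)** *In a logged allreduce, the entropy of $J$ is at most $3k$.*

*Proof.* Suppose $k<1$. The round lasts $\min(M_b,t/k)$, which has mean at most $t/2$. By Markov's inequality, some task times out with probability at most $k/2$. This gives the yield. By independence, the sum of the timeout probabilities is at most $-\ln(1-k/2)\le k$.

Suppose $k\ge1$. The round lasts at most $2t$. An active process with $k_i\le1$ has one task, which times out with probability at most $1-2^{-k_i}\le k_i$. An active process with $k_i>1$ has $j_i\le k_i$ tasks. This proves the bound on absences.

Let $q_i$ be the probability that a task of an active process $i$ finishes. If its $j_i$ tasks have total duration at most $t$, then at least half of them meet their timeouts. Hence

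$$2^{-2j_i}\le2^{-k_i}\le 2^{j_i}q_i^{j_i/2},$$

which gives $q_i\ge1/64$.

The idle processes hold at most $k/2\le B/2$ of the allocation. Rounding loses at most another factor of two. So at least $B/256$ samples lie in finished tasks, in expectation. The set $\Gamma_J$ is a uniform subset of the finished tasks, so either collective keeps at least $B/512$ samples in expectation. It never keeps more than $B$, and the yield follows.

If $z$ tasks time out, then $J$ is geometric with mean $2^z$. Jensen's inequality gives $\mathbb E\log_2J\le k$. The Elias code represents $J$ with at most $1+2\log_2J$ bits, so its entropy is at most $1+2k\le3k$. ∎

## 5 Deadline-SGD Algorithm

We use two known guarantees for $n$ steps with batches of size $s$. In the non-convex case, SGD achieves [6]

$$\mathbb E\|\nabla f\|^2=O\big(L\Delta/n+\sigma\sqrt{L\Delta/(sn)}\big).$$

In the convex case, accelerated SGD achieves expected error $O(LR^2/n^2+\sigma R/\sqrt{sn})$ [7]. By Markov's inequality, each problem therefore has a *base method* that uses $n_0=O(K)$ batches of size $\lceil B/1024\rceil$ and succeeds with probability at least $7/8$.

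**Algorithm 1 (Deadline-SGD).** Repeat the following $8192\,n_0$ times, and then return the output of the base method.

1. Run one round at the current query point of the base method.
2. If the round keeps at least $B/1024$ samples and the base method is unfinished, give it the first $\lceil B/1024\rceil$ of them.

**Lemma 2.** *Some planned algorithm solves the problem with $\mathbb ET\le CK\tau(k)$ and $\mathrm{Abs}\le CkK$. Some algorithm solves it with $\mathbb ET\le CK\tau(k)$ and $\mathrm{Log}\le C\lceil kK\rceil$.*

*Proof.* For $k=0$, use synchronous rounds with an allocation that minimizes $\mathbb EM_b$. Now let $k>0$.

The choice of kept samples is independent of their noise, so the base method receives valid batches. By Lemma 1 and Markov's inequality, it receives all $n_0$ of them with probability at least $7/8$. Algorithm 1 thus solves the problem. With deadline allreduce, Lemma 1 gives the first claim. With logged allreduce, it gives the second claim for $k\ge1$.

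For $0<k<1$, divide the $n_0$ steps into epochs of $\lfloor1/k\rfloor$ deadline rounds, the last possibly shorter. If any task times out, discard that attempt and repeat the epoch with fresh samples. An attempt fails with probability at most $1/2$. The number of attempts is therefore geometric, with mean at most $2$ and entropy at most $2$ bits. These numbers determine the trace, and there are at most $2kn_0+1$ epochs. By Wald's identity, the expected time is at most $n_0\tau(k)$. ∎

## 6 Optimality Guarantees

### 6.1 Progress Model

*Mark* each sample independently with probability $1/B$, independently of the durations and the seed. A task is marked if it contains a marked sample. For a partially ordered set $w$ of tasks, let $h(w)$ be the largest number of marked tasks on a chain.

The next lemma adapts the probabilistic zero-chain method of Arjevani et al. [8] to an arbitrary trace.

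**Lemma 3.** *Every algorithm that solves the problem has $\mathbb E\,h(W)\ge cK$.*

*Proof.* Let $u_1,\dots,u_n\in\mathbb R^d$ be orthonormal, with $n\ge cK$ chosen below. We construct functions $f_0,\dots,f_n$, a bounded map $\rho$, and a threshold $\delta>0$. The map $\rho$ does not depend on the $u_j$. Neither its bound nor $\delta$ depends on $d$.

Put $f_{n+1}=f_n$. Let $j(x)$ be the largest $j$ with $|\langle u_j,\rho(x)\rangle|>\delta$, or $0$ if there is none. We require three properties.

- (a) The function $f_j$ depends only on $u_1,\dots,u_j$, and $f=f_n$ is an admissible objective.
- (b) We have $\nabla f(x)=\nabla f_{j(x)+1}(x)$. Also $\|\nabla f_{j+1}-\nabla f_j\|^2\le C_0\nu^2/2$ everywhere, for a universal $C_0\ge2$.
- (c) No point with $j(x)<n$ is a solution.

*Non-convex construction.* We use the function $F=\sum_{j=1}^n\phi_j$ on $\mathbb R^n$ of Carmon et al. [9]. By [8, Eqs. (15)–(16) and Lemma 2], it has these properties:

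- The term $\phi_j$ depends only on $y_1,\dots,y_j$ and has gradient of norm $O(1)$. For $j\ge2$, this gradient vanishes when $|y_{j-1}|\le1/2$.
- The function $F$ is $152$-smooth, $F(0)-\inf F\le12n$, and $\|\nabla F\|_\infty\le23$.
- If $|y_n|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_jF(y)|>1$.

As in [9], put $r=230\sqrt n$, $s=(1+\|x\|^2/r^2)^{1/2}$, $\rho(x)=x/s$ and $y_j=\langle u_j,\rho(x)\rangle$. Take $\delta=1/2$ and

$$f_j(x)=\sum_{l\le j}\phi_l(y)+\|x\|^2/10 .$$

The Jacobian of $\rho$ is $(I-\rho\rho^\top/r^2)/s$. It has norm at most $1$ and is $O(1/r)$-Lipschitz. Since $\|\nabla F\|\le r/10$, the function $f_n$ is $\ell$-smooth for a universal $\ell$.

Suppose $j(x)<n$. If $\|x\|\ge r$, then $\|\nabla f_n(x)\|\ge r/5-r/10>1/3$. Otherwise $s\le\sqrt2$, and the index $j$ from the third property gives

$$|\langle u_j,\nabla f_n(x)\rangle|=\Big|\frac{\partial_jF-y_j\langle y,\nabla F\rangle/r^2}{s}+\frac{sy_j}{5}\Big|\ge\frac{0.9}{\sqrt2}-\frac{\sqrt2}{5}>\frac13 .$$

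Now replace $f_j(x)$ by $(9\ell\epsilon^2/L)\,f_j(Lx/(3\ell\epsilon))$, and rescale the argument of $\rho$ in the same way. This multiplies gradients by $3\epsilon$. With $n=\lfloor K/(108\ell)\rfloor$, properties (a)–(c) hold.

*Convex construction.* We smooth Nemirovski's function, as in [10]. Let $\rho$ be the identity on the ball, and put

$$n=\lfloor K/6\rfloor,\qquad G=3\epsilon\sqrt n/R,\qquad\delta=R/(12n^{3/2}).$$

Then $G/L\le\delta$. Put $f_0=0$, and for $j\ge1$ put

$$\psi_j(z)=G\max_{l\le j}\big(\langle u_l,z\rangle-4\delta l\big),\qquad f_j(x)=\min_z\Big(\psi_j(z)+\frac L2\|z-x\|^2\Big).$$

Each $f_j$ is convex, $L$-smooth and $G$-Lipschitz. The minimizing $z$ lies within $G/L$ of $x$, and $\nabla f_j(x)=L(x-z)$. Within that distance of $x$, no term of $\psi_n$ with index above $j(x)+1$ exceeds the term with index $j(x)+1$. Since also $(2G)^2\le6\nu^2$, properties (a) and (b) hold.

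If $j(x)<n$, then

$$f(x)\ge\psi_n(x)-G^2/(2L)\ge-6G\delta n=-GR/(2\sqrt n).$$

At $-R\sum_lu_l/\sqrt n$, the value of $f$ is at most $-GR/\sqrt n$. The gap is at least $3\epsilon/2$, which proves (c).

*The oracle.* Let $p=\min(1,C_0/B)$, let $\xi$ be Bernoulli$(p)$, and put

$$g(x,\xi)=\nabla f_{j(x)}(x)+\frac\xi p\big(\nabla f_{j(x)+1}(x)-\nabla f_{j(x)}(x)\big).$$

It is unbiased by (b). Its variance is zero if $p=1$. Otherwise $B>2$, and the variance is at most $B\nu^2/2\le\sigma^2$.

*The run.* Choose the orthonormal system uniformly at random. Condition on the seed, the durations and all $\xi_v$, which fixes $W$. Call a task *informative* if one of its samples has $\xi=1$. Let $e_v$ be the largest number of informative tasks on a chain strictly below $v$. Treat the output as one more query, above all of $W$.

Consider a modified run in which task $v$ computes $j(x_v)$ using only indices at most $e_v$. By induction and (a), its query $x_v$ depends only on the $u_j$ with $j\le e_v$. Its result depends on at most one further vector, and only if $v$ is informative. For $e_v<j\le n$, Chebyshev's inequality gives

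$$\Pr\big[|\langle u_j,\rho(x_v)\rangle|>\delta\big]\le\frac{\sup\|\rho\|^2}{\delta^2(d-n)} .$$

If none of these events occurs, the modified and true runs agree, and $j(x_{\rm out})\le e_{\rm out}$. The trace is finite and its law does not depend on $d$. By a union bound and dominated convergence, the exceptional probability is at most $1/4$ for large $d$. By (c), success with probability $3/4$ then forces $\Pr[e_{\rm out}\ge n]\ge1/2$.

Finally, mark each sample that has $\xi=1$ with probability $1/(pB)\ge1/C_0$. These marks have the required law, and $\mathbb E\,h(W)\ge n/(2C_0)$. ∎

### 6.2 Exchanging Progress for Delay

For nonnegative weights $A$ on a finite partially ordered set $w$, let $Z_w(A)$ be the largest total weight of a chain. Write $A(I)$ for the total weight of a subset $I$.

We want to compare marks with durations. A chain collects a mark by visiting a single sample. A delay, however, may be spread over a long block of samples, and a chain may visit only part of that block. The next lemma bounds the cost of visiting whole blocks.

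**Lemma 4 (Block exchange).** *Partition $w$ into chains $w_1,\dots,w_P$, and cut each chain into blocks of consecutive elements. Let $A$ and $A'$ be integrable nonnegative random weights, each independent across blocks. Suppose that for every block $I\subseteq w_i$:*

1. *At most one element of $I$ has nonzero $A$-weight.*
2. *If $|I|>1$, then $\Pr[A(I)>0]\le\pi_i$, where $\pi_i\ge0$.*
3. *For all $y\ge0$, we have $\mathbb E(A(I)-y)_+\le\mathbb E(A'(I)-y)_+$.*

*Then $\mathbb EZ_w(A)\le\exp\big(2\sum_i\pi_i\big)\,\mathbb EZ_w(A')$.*

*Proof.* Take $A$ and $A'$ independent. Form hybrid weights by letting each block independently use $A'$ with probability $s$, and $A$ otherwise. Let $Z$ be the largest hybrid weight of a chain, and put $\varphi(s)=\mathbb EZ$. This is a polynomial in $s$, and

$$\varphi'(s)=\sum_I\mathbb E\,[Z_I'-Z_I],$$

where $Z_I'$ and $Z_I$ are the values of $Z$ when block $I$ is forced to use $A'$ and $A$, respectively.

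Fix a block $I$ with first element $\alpha$ and last element $\omega$. Condition on the weights outside $I$, and set the weights inside $I$ to zero. Let $Z^0$ be the resulting largest chain weight. Let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the largest weights of chains strictly below and strictly above $v$. Put

$$y=Z^0-\mathrm{lo}(\alpha)-\mathrm{hi}(\omega),\qquad \eta_I=\mathrm{lo}(\omega)-\mathrm{lo}(\alpha)+\mathrm{hi}(\alpha)-\mathrm{hi}(\omega).$$

Both are nonnegative. A chain may traverse all of $I$, so

$$Z_I'\ge Z^0+(A'(I)-y)_+ .$$

If $A$ is supported on $v$ within $I$, then $Z_I=\max\big(Z^0,\ \mathrm{lo}(v)+A(I)+\mathrm{hi}(v)\big)$. Since $\mathrm{lo}(v)\le\mathrm{lo}(\omega)$ and $\mathrm{hi}(v)\le\mathrm{hi}(\alpha)$,

$$Z_I\le Z^0+(A(I)-y)_++\eta_I\mathbf 1\{A(I)>0\}.$$

For a singleton block, $\eta_I=0$. Hypotheses 2 and 3 therefore give $\mathbb E[Z_I'-Z_I]\ge-\pi_i\,\mathbb E\eta_I$ for every block $I\subseteq w_i$.

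Restoring the hybrid weights inside $I$ leaves $\mathrm{lo}(\alpha)$ and $\mathrm{hi}(\omega)$ unchanged, and can only increase $\mathrm{lo}(\omega)$ and $\mathrm{hi}(\alpha)$. So every $\eta_I$ is at most its value under the full hybrid weights. Under these weights, $\mathrm{lo}$ is nondecreasing along $w_i$, $\mathrm{hi}$ is nonincreasing, and both lie in $[0,Z]$. Telescoping gives $\sum_{I\subseteq w_i}\eta_I\le2Z$.

Thus $\varphi'\ge-2(\sum_i\pi_i)\varphi$. Integrating over $[0,1]$ proves the lemma. ∎

### 6.3 Fixed Schedules

From now on, fix $0<t<\tau(k)$. Put

$$\kappa=\max(k,1),\qquad m=\lceil B/\kappa\rceil\le2B/\kappa,\qquad\lambda=t/k,\qquad D=\kappa\lambda .$$

Put $a=t$ if $k\ge1$, and $a=t/4$ otherwise, so that $D\ge a$. Define the nondecreasing function

$$\ell_i(b)=\frac1a\,\mathbb E\big[\min(S_i(b),D)\,\mathbf 1\{S_i(b)>a\}\big].$$

For $k\ge1$, this is simply $\Pr[S_i(b)>t]$.

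Call process $i$ *reliable* if $k\ge1$ and $\Pr[S_i(m)\le t]\ge1/2$. For a reliable process, let $\theta_i\le t$ be the smallest median of $S_i(m)$. For an unreliable process, let $\beta_i$ be the largest $b\in\{0,\dots,m\}$ with $\ell_i(b)\le b/(4m)$.

**Lemma 5 (Capacity).** *There are fewer than $\kappa$ reliable processes, and $\sum_{i\text{ reliable}}t/\theta_i\le2\kappa$. The unreliable processes satisfy*

$$\sum_i\beta_i<B,\qquad \ell_i(\beta_i+1)\ge\frac{\kappa(\beta_i+1)}{8B}.$$

*Proof.* There are no reliable processes if $k<1$. Let $k\ge1$, and suppose that $\sum_{i\text{ reliable}}\lfloor t/\theta_i\rfloor\ge k$. Assign $k$ groups of $m$ samples, at most $\lfloor t/\theta_i\rfloor$ of them to process $i$. With probability at least $2^{-k}$, every group takes at most its median. Since $km\ge B$, this contradicts $t<\tau(k)$. Each floor is at least $1$ and at least $t/(2\theta_i)$, so the first two claims follow.

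Suppose that $\sum_i\beta_i\ge B$. A minimal set of unreliable processes with total at least $B$ has total below $2B$. Reducing these numbers gives an allocation $b$ with

$$\ell_i(b_i)\le1/4,\qquad\sum_i\ell_i(b_i)\le\frac{2B}{4m}\le\frac\kappa2 .$$

If $k\ge1$, the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives $\Pr[M_b\le t]\ge2^{-k}$. If $k<1$, then $\mathbb E\min(M_b,D)\le a+a\sum_i\ell_i(b_i)<t/2$. Both contradict $t<\tau(k)$.

Finally, $\beta_i<m$. For $k\ge1$ this holds because $\ell_i(m)>1/2$, and for $k<1$ because $m=B$. Maximality of $\beta_i$ gives $\ell_i(\beta_i+1)>(\beta_i+1)/(4m)$, which implies the last claim. ∎

Let $w$ be a fixed finite partially ordered set of disjoint tasks that satisfies program order. Let $Z_w$ be the largest total duration of a chain, and let $N(w)$ be the number of samples that $w$ has on reliable processes. Define

$$\Phi(w)=-\lambda\ln\mathbb E\,e^{-Z_w/\lambda},$$

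with $\Phi(w)=\mathbb EZ_w$ when $k=0$. The next lemma shows that a schedule that makes much progress is very unlikely to finish early.

**Lemma 6.** *We have $\mathbb E\,h(w)+N(w)/B\le C\,(\Phi(w)/t+1)$.*

*Proof.* Assume that $\Phi=\Phi(w)$ is finite. Replace each task by the chain of its samples. This preserves $Z_w$ and $N(w)$, and cannot decrease $h(w)$.

*Step 1: reliable processes.* These exist only if $k\ge1$. Cut each reliable process into groups of $m$ samples and a shorter remainder. Let $\gamma$ be the total number of full groups. Call a group of process $i$ slow if its duration is at least $\theta_i$. Groups are slow independently, each with probability at least $1/2$.

By Lemma 5, the numbers $\lambda/(2\theta_i)$ sum to at most $1$. Each process is a chain, so $Z_w$ is at least the correspondingly weighted sum of the processes' total durations. Hence $Z_w/\lambda$ is at least half the number of slow groups, and

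$$e^{-\Phi/\lambda}\le\Big(\frac{1+e^{-1/2}}2\Big)^{\gamma}\le e^{-\gamma/5}.$$

Thus $\gamma\le5k\Phi/t$, and

$$N(w)/B\le m(\gamma+k)/B\le10\,\Phi/t+2.\tag{2}$$

This also bounds the expected number of marks on reliable processes.

*Step 2: blocks.* Cut each unreliable process into blocks of $\beta_i+1$ consecutive samples and a remainder of at most $\beta_i$. By Lemma 5, the remainders together contain less than one mark in expectation. Let $w'$ consist of the samples in full blocks, with the induced order.

Give each block one of $\kappa$ colors, uniformly and independently. Put $A'_v=\min(X_v,D)$ if the block of $v$ has color $1$, and $A'_v=0$ otherwise. We claim that

$$\mathbb EZ_{w'}(A')\le2\Phi.\tag{3}$$

For $k=0$ this is immediate. For $k>0$, let $Y$ be the largest value of $\sum_{v\in U}\min(X_v,D)/D$ over unions $U$ of $\kappa$ chains of $w'$. Then $Y\le\kappa Z_w/D=Z_w/\lambda$. Taking the best chain within each color also gives $\lambda\,\mathbb EY\ge\mathbb EZ_{w'}(A')$.

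Let $Y_v$ be the value of $Y$ when the weight of $v$ is set to zero. Comparison with an optimal $U$ shows that $0\le Y-Y_v\le1$ and $\sum_v(Y-Y_v)\le Y$. For such a *self-bounding* function of independent variables, [11, Theorem 6.12] gives $\ln\mathbb Ee^{sY}\le(e^s-1)\mathbb EY$ for all real $s$. With $s=-1$, we get $\Phi\ge(1-1/e)\lambda\,\mathbb EY$. This proves (3).

*Step 3: the first mark in each block.* Let $A$ put weight $a/8$ on the first marked sample of each block, and zero elsewhere. Consider a block $I$ of process $i$, and put $q=(\beta_i+1)/B$. Then $\Pr[A(I)>0]\le q$.

If $I$ has color $1$ and duration $S>a$, then $A'(I)\ge\min(S,D)\ge a$. Lemma 5 therefore gives

$$\mathbb E\big[A'(I)\mathbf 1\{A'(I)\ge a\}\big]\ge a\,\ell_i(\beta_i+1)/\kappa\ge aq/8.\tag{4}$$

For $0\le y\le a$, it follows that

$$\mathbb E(A'(I)-y)_+\ge(1-y/a)\,aq/8\ge q\,(a/8-y)_+\ge\mathbb E(A(I)-y)_+ .$$

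For $y>a$, the last expression is zero. A block with more than one sample has $q\le2\beta_i/B$. So Lemma 4 applies with $\pi_i=2\beta_i/B$, and these numbers sum to less than $2$. With (3), we obtain $\mathbb EZ_{w'}(A)\le2e^4\Phi$. The largest number of first marks on a chain thus has mean at most $16e^4\Phi/a$.

*Step 4: the other marks.* Let process $i$ have $\gamma_i$ blocks. Since it is a chain, (3) and (4) give $\gamma_i(\beta_i+1)/B\le16\Phi/a$. The number of marks that are not first in their block is at most the number of marked pairs within blocks. Its mean is therefore at most

$$\sum_i\gamma_i\frac{(\beta_i+1)\beta_i}{2B^2}\le\frac{8\Phi}{a}\sum_i\frac{\beta_i}B\le\frac{8\Phi}a .$$

Adding the bounds from the four steps and using $a\ge t/4$ proves the lemma. ∎

### 6.4 Adaptive Schedules

Let $X$ be the family of all durations, and let $\mathrm I(\cdot\,;\cdot)$ denote mutual information in nats. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

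**Lemma 7 (Information).** *Let $W'$ be a random finite partially ordered set of disjoint tasks. Suppose that it satisfies program order, is independent of the marks, and has $Z_{W'}\le T$. Then*

$$\mathbb E\,h(W')+\frac{\mathbb EN(W')}B\le C\Big(\frac{\mathbb ET}t+\frac{\mathrm I(W';X)}k+1\Big).$$

*Proof.* The variable $W'$ takes countably many values. For $k>0$, the Gibbs variational inequality gives, for each value $w$ of positive probability,

$$\Phi(w)\le\mathbb E[Z_w\mid W'=w]+\lambda\,\mathrm{KL}\big(\mathrm{Law}(X\mid W'=w)\,\|\,\mathrm{Law}(X)\big).$$

Averaging gives $\mathbb E\,\Phi(W')\le\mathbb ET+\lambda\,\mathrm I(W';X)$. For $k=0$, we may assume that $W'$ is independent of $X$, and then $\mathbb E\,\Phi(W')\le\mathbb ET$. Now average Lemma 6 over $W'$. ∎

**Lemma 8 (Absences).** *Every planned algorithm satisfies $\mathbb E\,h(W)\le C\,(\mathbb ET/t+\mathrm{Abs}/k+1)$.*

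*Proof.* Condition on the seed, which fixes $V$. It suffices to prove the bound under this conditioning. Write $E=\mathbb ET/t+\mathrm{Abs}/k+1$.

Let $V_0\subseteq W$ be the set of tasks that are not absent. On $V_0$, the trace order equals the planned order. Let $W'$ be a uniformly random subset of $V_0$, with this order.

Given $X$, the divergence of the law of $W'$ from the uniform law on subsets of $V$ is $|V\setminus V_0|\ln2$. Mutual information is at most the mean divergence from any fixed law, so $\mathrm I(W';X)\le\mathrm{Abs}$. Causality gives $Z_{W'}\le T$. By Lemma 7,

$$\mathbb E\,h(V_0)\le2\,\mathbb E\,h(W')\le CE .$$

Apply the same argument to a uniform subset of $W$, ordered by program order alone. It gives $\mathbb EN(W)/B\le CE$.

It remains to bound the largest number of marked tasks of $W\setminus V_0$ on a chain of the trace. If $k<1$, its mean is at most $\mathrm{Abs}\le\mathrm{Abs}/k$. If $k\ge1$, every such task belongs to at least one of four classes.

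1. *It has fewer than $m$ samples.* Then it is marked with probability at most $1/k$. This class contributes at most $\mathrm{Abs}/k$ in expectation.
2. *Its duration exceeds $t$.* A chain of the trace contains at most $T/t$ such tasks.
3. *Its process is reliable.* This class contributes at most $\mathbb EN(W)/B$ in expectation.
4. *Its process is unreliable, it has at least $m$ samples, and its duration is at most $t$.*

For the last class, let $V_1$ be the set of all planned tasks with at least $m$ samples on unreliable processes. A task of $V_1$ with $s$ samples is marked and has duration at most $t$ with probability at most

$$(s/B)\,2^{-\lfloor s/m\rfloor}\le m/B\le2/k .$$

Retain each such task with probability $1/4$. The resulting set contains each task of $V_1$ independently, with probability at most $1/(2k)$.

Form a second set by taking the tasks of $V_1$ whose duration exceeds $t$, and retaining each with probability $1/k$. This set contains each task independently with probability at least $1/(2k)$, so it stochastically dominates the first.

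A planned chain in the second set has at most $T/t$ tasks from $V_0$. The whole second set has at most $\mathrm{Abs}/k$ absent tasks in expectation. Since every chain of the trace is a planned chain, class 4 contributes at most $4(\mathbb ET/t+\mathrm{Abs}/k)$ in expectation. ∎

### 6.5 The Trade-off

**Theorem 1 (Time versus reaction).** *There are universal constants $c,C>0$ with the following property. Consider either problem of Section 3.1 under Assumptions 1–3, with $K\ge C$ and any laws $F_1,\dots,F_P$. Let $k\in[0,1)\cup\{1,\dots,B\}$.*

1. **(Bits)** *Every algorithm that solves the problem satisfies*
$$\mathbb ET\ge\tau(k)\,\big(cK-\mathrm{Log}/k\big).$$
*Some algorithm solves it with $\mathbb ET\le CK\tau(k)$ and $\mathrm{Log}\le C\lceil kK\rceil$.*

2. **(Absences)** *Every planned algorithm that solves the problem satisfies*
$$\mathbb ET\ge\tau(k)\,\big(cK-\mathrm{Abs}/k\big).$$
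*Some planned algorithm solves it with $\mathbb ET\le CK\tau(k)$ and $\mathrm{Abs}\le CkK$.*

*Proof.* Lemma 2 gives the upper bounds. Since the seed is independent of $X$,

$$\mathrm I(W;X)\le\mathrm I(W;X\mid\text{seed})\le\mathrm{Log}.$$

Causality gives $Z_W\le T$. For $t<\tau(k)$, Lemmas 3 and 7 then give

$$cK\le C\,(\mathbb ET/t+\mathrm{Log}/k+1).$$

For large $K$, the last term is absorbed into the left side. Letting $t$ increase to $\tau(k)$ proves the first lower bound. Lemmas 3 and 8 prove the second in the same way. ∎

**Discussion.** An algorithm that spends at most $ckK/2$ bits or absences needs expected time at least $cK\tau(k)/2$. A constant factor more of both time and budget is sufficient, up to rounding the total number of bits. The constant in the budget matters when $\tau$ has jumps. We have not optimized any of the constants.

The lower bounds never use the fact that the scheduler learns durations only as tasks run. They also hold for a scheduler that knows every duration in advance. Within these budgets, such knowledge is therefore worth only constant factors.

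## 7 Evaluation of the Trade-off

### 7.1 Identical Processes

Suppose that all durations have the same law $F$, and that $P\ge B$. Let $X_1$ have law $F$, and let $Q(u)$ be the least $x$ with $\Pr[X_1>x]\le u$.

**Corollary 1.** *For $1\le k\le B$,*

$$\tau(k)=Q(1-2^{-k/B}),\qquad\text{so}\qquad Q(k/B)\le\tau(k)\le Q(k/(2B)).$$

*Suppose also that $F$ has unbounded support, and fix $\gamma>0$. For all sufficiently large $B$, an algorithm that solves the problem with $\mathbb ET\le\gamma K$ has $\mathrm{Log}=\Omega(BK)$. If it is planned, it also has $\mathrm{Abs}=\Omega(BK)$. The implied constants depend only on $F$ and $\gamma$.*

*Proof.* Every allocation has $\Pr[M_b\le t]\le\Pr[X_1\le t]^B$, with equality when no process has more than one sample. This gives the formula. The two bounds follow from $u/2\le1-2^{-u}\le u$ on $[0,1]$.

For the second statement, choose $u\in(0,1)$ with $Q(u)\ge2\gamma/c$. Then apply Theorem 1 with $k=\lfloor uB\rfloor$. ∎

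| Law of one duration | $\tau(k)$ | $k=1$ | $k=\lceil\sqrt B\rceil$ | $k=B$ |
|---|---|---|---|---|
| Exponential with mean $1$ | $\Theta(\log(2B/k))$ | $\Theta(\log B)$ | $\Theta(\log B)$ | $\Theta(1)$ |
| Pareto, $\Pr[X_1>x]=x^{-\alpha}$ for $x\ge1$ | $\Theta_\alpha((B/k)^{1/\alpha})$ | $\Theta_\alpha(B^{1/\alpha})$ | $\Theta_\alpha(B^{1/(2\alpha)})$ | $\Theta_\alpha(1)$ |

When $P=B$ and $F$ is unbounded, constant time per step thus requires $\Omega(P)$ absences per step, whatever the communication pattern. This is the regime of majority allreduce.

For these examples, with $\alpha>1$ in the Pareto case, the absence bound can be attained without aborting tasks before the run ends. Choose $\theta=O(\tau(k))$ with $\sum_{j\ge1}\Pr[X_1>j\theta]\le k/(64B)$. Use rounds of length $\theta$, with one sample on each of $B$ processes. A process that is still busy skips the round, and late results are discarded.

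Each planned task is then absent with probability at most $k/(32B)\le1/32$. By Markov's inequality, applied twice, at least half of the rounds keep $B/2$ samples with probability at least $7/8$. So $2n_0$ rounds suffice.

### 7.2 Larger Budgets

Theorem 1 stops at $k=B$. Larger budgets bring no further gain unless samples can be much faster than their median.

**Corollary 2.** *Let $\mu_i$ be a median of $F_i$. Suppose that for some $\gamma>0$, every duration of every process $i$ is at least $\gamma\mu_i$. Then every algorithm that satisfies Assumption 3 and solves the problem has $\mathbb ET\ge c\gamma K\tau(B)$, whatever its log size.*

*Proof.* Regard the true durations as part of the seed, and give the samples of process $i$ the constant duration $\gamma\mu_i$. The trace now has $\mathrm{Log}=0$ and still satisfies $Z_W\le T$. Theorem 1 with $k=0$ gives $\mathbb ET\ge c\gamma K\min_b\max_ib_i\mu_i$.

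Under the true laws, all $B$ samples of a step take at most their medians with probability at least $2^{-B}$. Hence $\tau(B)\le\min_b\max_ib_i\mu_i$. ∎

## 8 Related Work

**Straggler mitigation.** Backup workers [12] and partial collectives [1] proceed without slow processes. Dutta et al. [13] and Kas Hanna et al. [14] analyze error against runtime for particular quorum rules. Compute deadlines appear in Anytime Minibatch [15] and DropCompute [16], and per-sample timeouts appear in MindFlayer SGD [17]. Our upper bound uses these familiar mechanisms, tuned through (1). The main new result is that no other schedule in the model does better with a comparable budget.

**Lower bounds.** Woodworth et al. [2] introduced optimization on a fixed dependency graph, with bounds in terms of its depth and size. Tyurin and Richtárik [3] determined the optimal time for fixed process speeds, and Tyurin [4] treated speeds that vary over time. Begunov and Tyurin [5] proved a lower bound for sub-exponential random times in a restricted parameter range. They also showed that backup workers are within a logarithmic factor of optimal in several regimes.

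To our knowledge, no earlier lower bound on training time depends on how much the schedule reacts to timing. The hard functions and the random rotation argument in Lemma 3 come from [8, 9, 10] and the work cited there.

**Random task graphs.** The completion time of a fixed schedule is a last-passage time. Its growth has been studied for fork-join networks [18] and, recently with sharp tail conditions, for lattices [19]. Lemma 4 instead compares two last-passage times on an arbitrary partial order. Its proof combines Lindeberg replacement and the Margulis–Russo derivative formula with a telescoping bound along each process.

**Information.** Bounding the gain from adaptive selection by mutual information follows Russo and Zou [20]. Logged allreduce is an instance of rejection sampling with shared randomness [21].

## 9 Conclusions

For independent computation times and schedules that ignore gradient values, the law of one synchronous step determines the trade-off between training time and reaction to stragglers. Bits and absences buy the same speedup, up to universal constants, for budgets of up to one per sample. Minibatch methods with a partial allreduce attain this whole range.

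Three cases are not settled here. The first is durations that are correlated with gradients, as with videos of different lengths. The lower bounds hold for that larger class, but our algorithms may then be biased. The second is schedulers that inspect gradient values. The third is budgets above one bit per sample, when durations can be far below their median.
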